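# Randomized Singular Value Thresholding Whose Subgradient Errors Do Not Accumulate

Claude

*Autonomous unpublished manuscript*

**Abstract**—Solvers for nuclear norm minimization call singular value thresholding (SVT) at every iteration. Randomized SVT makes the calls cheap, but standard convergence theory needs their errors to be summable. Without a spectral gap, this prescribes about $\sqrt T$ passes over the matrix per call in a run of $T$ calls. We remove this growth. We give a randomized SVT for which the errors of all $T$ calls in the subgradient inequality sum to at most $5\varepsilon\tau\|W\|_*$, for every comparison matrix $W$, where $\tau$ bounds the thresholds. It makes $\tilde O(\varepsilon^{-1/2})$ passes per call on average. The bound holds with high probability, in exact arithmetic, for arbitrary adaptively chosen inputs. No spectral gap or slow variation is assumed. A second mode averages $O(1)$ passes per call, with a total error proportional to $\tau$ plus the largest input norm, up to logarithms. Consequently, unmodified fixed-penalty ADMM keeps its global $O(1/T)$ ergodic rate on convex problems such as robust PCA, up to logarithms in the second mode. The method stores $O(\log T)$ matrices. Each pass uses $O(k\log T)$ vectors, where $k$ is the largest thresholded rank of a root-mean-square average of consecutive inputs.

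## 1 INTRODUCTION

Robust principal component analysis (RPCA), subspace clustering and matrix completion are commonly posed as nuclear norm minimization (NNM),

$$\min_X\ f(X)+\lambda\|X\|_*,\qquad X\in\mathbb R^{m\times n},\tag{1}$$

with a convex and often nonsmooth loss $f$. First-order solvers, which we call *hosts*, access the nuclear norm through one operator.

**Definition 1 (SVT [2]).** *If $A=\sum_i\sigma_iu_iv_i^\top$ is an SVD, then $\mathbb S_\tau(A)=\sum_i(\sigma_i-\tau)_+u_iv_i^\top$. This matrix minimizes $\tau\|X\|_*+\frac12\|X-A\|_F^2$.*

The fast randomized SVT (FRSVT) of Oh, Matsushita, Tai and Kweon [1] projects $A$ onto a small subspace, thresholds the projection, and propagates the subspace to the next call. In their experiments, two power iterations per call leave the host's convergence almost unchanged. They close with two open issues: a convergence analysis for general hosts, and the cost of the power iteration.

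These issues pull against each other. Suppose call $t$ receives $(A_t,\tau_t)$ and returns $X_t$, with residual $Y_t=A_t-X_t$. Define its *subgradient error* at $W$ by

$$e_t(W)=\tau_t\|X_t\|_*-\tau_t\|W\|_*-\langle Y_t,X_t-W\rangle.\tag{2}$$

Exact SVT is characterized by $e_t(W)\le0$ for all $W$, and the usual convergence proofs add these inequalities over $t$. Gap-free Krylov bounds give relative accuracy $\varepsilon$ in $\tilde O(\varepsilon^{-1/2})$ passes [4]. Sharing a total budget $\varepsilon$ among $T$ calls therefore costs $\tilde O(\sqrt{T/\varepsilon})$ passes per call.

The proofs, however, use only the sum. This leads to the following problem.

**Problem (Sequential SVT).** *Answer $T$ calls, each before the next is revealed, so that $\sum_{s\le t}e_s(W)\le B\|W\|_*$ for all $t\le T$ and all $W$.*

We solve it by a method that we call *dyadic range propagation* (DRP). Our contributions are as follows.

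• For thresholds at most $\tau$, DRP attains $B=5\varepsilon\tau$ with high probability, using $\tilde O(\varepsilon^{-1/2})$ passes per call on average (Theorem 1). Thus the whole run has the error budget of a single call. The inputs may be adversarial.

• A second mode answers each call with two passes and no power iteration on the input. Maintaining its subspace adds $O(1)$ passes per call on average. It attains $B=\tilde O(\tau+\max_t\|A_t\|)$.

• Every host that satisfies a standard energy inequality inherits a global guarantee (Theorem 2). DRP never sees the objective, rejects a step or changes a host parameter. We apply this to the alternating direction method of multipliers (ADMM) with a fixed penalty, on convex problems with nonsmooth losses and several nuclear norms. We also treat accelerated proximal gradient.

In both modes the block size adapts automatically. It is $O(k\log T)$, where $k$ is the window rank of Definition 2.

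| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Spectral norm of a matrix; Euclidean norm of a vector or host state |
| $P_F,\ P_F^\perp$ | Orthogonal projectors onto a subspace $F$ and its complement |
| $\mathcal H(Y)$ | The symmetric matrix $\begin{bmatrix}0&Y\\Y^\top&0\end{bmatrix}$, of order $N=m+n$ |
| $F_L,\ F_R$ | Images of $F\subseteq\mathbb R^m\times\mathbb R^n$ in the two factors |
| $Z_+$ | Positive part of a symmetric matrix $Z$ |
| $\tilde O$ | Hides powers of $L=\log(2NT/(\varepsilon\delta))$, where $\delta$ is the failure probability |

TABLE 1: Notation

### 1.1 Related Works

Eckstein and Bertsekas [5] prove convergence of inexact ADMM under summable errors, and Schmidt *et al.* [6] give rates for inexact proximal gradient methods under decaying errors. Analyses of approximate spectral operators follow this pattern. Yao and Kwok [7] use a warm-started power method of increasing accuracy. Rontsis *et al.* [8] use a warm-started eigensolver with summable errors in ADMM. Recent analyses of the SVT algorithm with Lanczos [9] or a randomized SVD [10] also impose summability.

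Relative error criteria [11] dispense with a preset tolerance sequence, but do not themselves bound the work per call. Garber [12] proves local convergence with low-rank projections, in a neighborhood determined by a spectral gap at the solution.

Online eigenvector methods also control the top eigenvalue of a sum of matrices [13], [14]. There the learner acts before seeing the current matrix, and the regret grows like $\sqrt T$. An SVT routine sees its input first, and our bounds exploit this.

Several ingredients are borrowed. Projected thresholding and range propagation come from [1], and the Gaussian range finder and its stopping test from [3]. Chebyshev filtering is classical. Karnin and Liberty [15] enlarge a basis by leading directions of accumulated residuals in online PCA. Merging windows like a binary counter is the logarithmic method of Bentley and Saxe [16]. To our knowledge, the invariant (5) below, and its use to stop errors from adding up, are new.

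**Scope of this work** We work in exact arithmetic and treat convex problems. DRP changes the way FRSVT selects its subspace, so our theorems do not apply to the original selection rule of [1].

## 2 DYADIC RANGE PROPAGATION (DRP)

Errors add up only when they point in the same directions. DRP therefore finds the directions in which earlier residuals were too large, and prevents later calls from erring there.

Every output of DRP has the form below. As in [1], it is computed from the SVD of a small projected matrix.

**Proposition 1.** *Let $Q\subseteq\mathbb R^m$ be a subspace and let $D\succeq I$ be symmetric. Put $X=\mathbb S_\tau(P_QAD^{-1})D$ and $Y=A-X$. Then*

$$\langle X,Y\rangle\ge\tau\|X\|_*,\qquad Y^\top Y\preceq A^\top A.$$

*Proof.* Let $\tilde A=AD^{-1}$, and let $\tilde X=\mathbb S_\tau(P_Q\tilde A)=\sum_is_iu_iv_i^\top$ be an SVD with $s_i>0$. Each $u_i$ lies in $Q$, so $u_i^\top\tilde A=(s_i+\tau)v_i^\top$ and $u_i^\top Y=\tau v_i^\top D$. Since $\|Dv_i\|\ge1$,

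$$\langle X,Y\rangle=\tau\sum_is_i\|Dv_i\|^2\ge\tau\sum_is_i\|Dv_i\|\ge\tau\|X\|_*.$$

Moreover $X=MA$ with $M=\sum_i\frac{s_i}{s_i+\tau}u_iu_i^\top$. Hence $Y=(I-M)A$, and $\|I-M\|\le1$. □

It follows that $e_t(W)\le\langle Y_t,W\rangle-\tau_t\|W\|_*$. So it suffices to ensure that $\|\sum_sY_s\|\le\sum_s\tau_s+B$.

DRP takes a horizon $T\ge2$, a failure probability $\delta\in(0,1)$, and a number $\tau$ with $0<\tau_t\le\tau$ for all $t$. It groups the calls into *leaves* of $b$ consecutive calls. The *accurate mode* has $b=1$ and any $\varepsilon\in(0,1]$. The *fixed-pass mode* has $\varepsilon=1$ and $b=\lceil L^2\rceil$. In both modes, put

$$\zeta=\frac{\varepsilon}{4T},\qquad\hat\tau_t=(1+\zeta)\tau_t,\qquad\beta_j=\varepsilon b\tau\,2^{-j/2}\quad(j\ge0).$$

### 2.1 Finding Approximate Range

Let $\nu=\delta/(2T(N+2))$ and $\Gamma=\sqrt{2N}/\nu^2$. The procedure $\mathrm{Filter}(Z,h,\beta,\xi)$ takes a symmetric matrix $Z$ of order at most $N$, and numbers $h>0$ and $\beta\ge\xi>0$.

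1. Let $p(x)=C_d(1+2x/h)$, where $C_d$ is the Chebyshev polynomial of the least degree $d\ge1$ for which $p(\beta)\ge1+\Gamma\beta/\xi$.
2. For $s=1,2,4,\dots$, draw a fresh standard Gaussian matrix $\Omega$ with $s$ columns and a fresh standard Gaussian vector $g$. Put $K=\operatorname{range}(p(Z)\Omega)$.
3. Return the first $K$ for which $\|P_K^\perp p(Z)g\|\le\sqrt{2N}/\nu$.

### 2.2 Computing the Thresholded Matrix

DRP maintains a *protected subspace* $F\subseteq\mathbb R^N$. It answers a call by

$$X_t=\mathbb S_{\tau_t}(P_QA_tD^{-1})D.\tag{3}$$

**Fixed-pass mode** Take $D=I$ and $Q=F_L+A_tF_R$. This is an FRSVT step without power iteration, in which the propagated basis and the test vectors both come from $F$.

**Accurate mode** Take $D=(I+\varepsilon P_{F_R}^\perp)^{1/2}$. With $\tilde A=A_tD^{-1}$ and $h=\tau_t^2/(1+\varepsilon)$, take

$$Q=\mathrm{Filter}\big(\tilde A\tilde A^\top-hI,\ h,\ \varepsilon h,\ (\zeta\tau_t)^2/m\big).$$

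The weight $D$ raises the threshold slightly outside $F_R$. This creates a spectral gap even when $A_t$ has none.

### 2.3 Propagating the Range

Let $G$ be the sum of the residuals over a window of calls, and let $\sigma$ be the sum of their $\hat\tau_t$. The procedure $\mathrm{Extract}(G,\sigma,F,\beta)$ takes an orthonormal basis $U$ of $F$ and defines, implicitly,

$$S=\mathcal H(G)-\sigma I,\qquad Z=S-SU(U^\top SU)^\dagger U^\top S.\tag{4}$$

If $F=\{0\}$, then $Z=S$. It computes $K_0=\mathrm{Filter}(Z,2\sigma,\beta/3,\beta/3)$ and returns $K=P_F^\perp K_0$.

**Algorithm 1** Dyadic range propagationKeep a stack, initially empty, of entries $(j,G,\sigma,K)$. At all times, $F$ denotes the sum of the subspaces $K$ on the stack. For each leaf:

1. Answer its calls by (3).
2. Set $j=0$, $G=\sum Y_t$ and $\sigma=\sum\hat\tau_t$, summing over the leaf.
3. While the top entry has level $j$, pop it, add its two sums to $G$ and $\sigma$, and increase $j$ by one.
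4. Compute $K=\mathrm{Extract}(G,\sigma,F,\beta_j)$ and push $(j,G,\sigma,K)$.

Steps 2–4 are skipped for a final incomplete leaf. An entry of level $j$ covers $2^jb$ consecutive calls. Levels strictly decrease from the bottom of the stack to the top, and the stored subspaces are mutually orthogonal.

### 2.4 Computational Complexity

A *pass* is one product of an $m\times n$ matrix, or its transpose, with a block of vectors. We count passes over the stored sums $G$ as well as over the inputs. The remaining work is $O(T)$ matrix additions, forming the outputs, and linear algebra on the thin bases. The stack holds at most $1+\log_2T$ sums.

**Definition 2 (Window rank).** *For an interval $J$ of calls, $k(J)$ is the number of positive eigenvalues of*

$$\sum_{t\in J}\big(A_t^\top A_t/\tau_t-\tau_tI\big).$$

*The window rank of a run is $k=\max(1,\max_Jk(J))$.*

For one call, $k(J)$ is the rank of the exact SVT. For a constant threshold $\tau$, it counts the singular values above $\tau$ of the root mean square $(|J|^{-1}\sum_{t\in J}A_t^\top A_t)^{1/2}$. DRP does not need to know $k$.

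## 3 ANALYSIS

For an interval $J$, let $S_J=\sum_{t\in J}(\mathcal H(Y_t)-\hat\tau_tI)$. We maintain inequalities of the form

$$S_J\preceq aP_F^\perp,\tag{5}$$

where $F$ is the protected subspace at the start of $J$. We first establish (5) for one call. We then show that doubling a window increases $a$ by a summable amount.

### 3.1 A Single Call and a Single Window

We use one published estimate [3, Theorem 10.5]. Let $M$ be a square matrix of order at least $s$, and let $\Omega$ be standard Gaussian with $s$ columns. If $\kappa\ge2$ and $s\ge\kappa+2$, then

$$\mathbb E\|P^\perp_{\operatorname{range}(M\Omega)}M\|_F\le\Big(1+\frac{\kappa}{s-\kappa-1}\Big)^{1/2}\Big(\sum_{i>\kappa}\sigma_i(M)^2\Big)^{1/2}.\tag{6}$$

**Lemma 1.** *Let $\kappa$ be the larger of $2$ and the number of eigenvalues of $Z$ outside $[-h,0]$. With probability at least $1-\delta/(2T)$, Filter stops with $s\le4\kappa$ and*

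$$\|P_K^\perp(Z-\beta I)_+\|\le\xi.$$

*Almost surely, it uses $O\big((1+\sqrt{h/\beta})\log(\Gamma\beta/\xi)\log N\big)$ block products with $Z$.*

*Proof.* The bound $C_d(1+x)\ge\frac12(1+\sqrt{2x})^d$ gives $d=O((1+\sqrt{h/\beta})\log(\Gamma\beta/\xi))$. Once $s$ reaches the order of $Z$, the test passes almost surely. There are thus at most $\lceil\log_2N\rceil+1\le N+1$ rounds, which proves the cost bound.

Consider a round in which $\|P_K^\perp p(Z)\|>\Gamma$. The test can pass only if the component of $g$ along a top right singular vector has absolute value at most $\nu$. This has probability at most $\nu$.

Next consider the first power of two $s\ge2\kappa+1$, which is at most $4\kappa$. Since $|p|\le1$ on $[-h,0]$, all but $\kappa$ singular values of $p(Z)$ are at most one. By (6), or trivially if $s$ exceeds the order of $Z$, we have $\mathbb E\|P_K^\perp p(Z)g\|\le\sqrt{2N}$. By Markov's inequality, this round fails the test with probability at most $\nu$.

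Outside an event of probability $(N+2)\nu=\delta/(2T)$, we therefore have $s\le4\kappa$ and $\|P_K^\perp p(Z)\|\le\Gamma$.

Finally, $p$ is convex on $[0,\infty)$ and $p(0)=1$. Hence $p(x)\ge\Gamma x/\xi$ for $x\ge\beta$, and $(x-\beta)_+\le(\xi/\Gamma)|p(x)|$ for every real $x$. So $(Z-\beta I)_+=p(Z)M$ for some $M$ with $\|M\|\le\xi/\Gamma$. □

A run invokes Filter at most $2T$ times, each time with fresh randomness. Apply Lemma 1 conditionally on each input. With probability at least $1-\delta$, all invocations succeed, even if the inputs depend on earlier outputs. In the rest of this section we work on that event.

**Lemma 2 (One call).** *Every call satisfies $\mathcal H(Y_t)-\hat\tau_tI\preceq aP_F^\perp$, with $a=\|A_t\|$ in the fixed-pass mode and $a=\varepsilon\hat\tau_t$ in the accurate mode. In the accurate mode, also $\|Y_t\|\le\hat\tau_t\sqrt{1+\varepsilon}$. The call uses blocks of $O(k+\dim F)$ vectors.*

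*Proof.* **Fixed-pass mode.** Write $Y_t=P_QY_t+E$, where $E=P_Q^\perp A_t$. By Definition 1, $\|P_QY_t\|\le\tau_t$. If $(u,v)\in F$, then $u\in Q$ and $A_tv\in Q$, so $E^\top u=0$ and $Ev=0$. Thus the symmetric matrix $\mathcal H(E)$ vanishes on $F$, which gives $\mathcal H(E)\preceq\|A_t\|P_F^\perp$. Also $\dim Q\le2\dim F$.

**Accurate mode.** Let $\phi(X)=\tau_t\|X\|_*+\frac12\|X-\tilde A\|_F^2$. Its minimizer is $X^\circ=\mathbb S_{\tau_t}(\tilde A)$. Its minimizer among matrices with range in $Q$ is $\tilde X=\mathbb S_{\tau_t}(P_Q\tilde A)$. Strong convexity and $\|P_QX^\circ\|_*\le\|X^\circ\|_*$ give

$$
\begin{aligned}
\|\tilde X-X^\circ\|_F^2&\le2\big(\phi(P_QX^\circ)-\phi(X^\circ)\big)\\
&\le\|P_Q^\perp\tilde A\|_F^2-\|P_Q^\perp(\tilde A-X^\circ)\|_F^2\\
&=\operatorname{tr}\big(P_Q^\perp(\tilde A\tilde A^\top-\tau_t^2I)_+\big)\le(\zeta\tau_t)^2.
\end{aligned}
$$

The last step is Lemma 1, because $h+\varepsilon h=\tau_t^2$. Since $\|\tilde A-X^\circ\|\le\tau_t$, we get $\|\tilde A-\tilde X\|\le\hat\tau_t$.

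Now $Y_t=(\tilde A-\tilde X)D$, which proves the bound on $\|Y_t\|$. For any $x=(u,v)$,

$$x^\top\mathcal H(Y_t)x=2u^\top Y_tv\le\hat\tau_t\big(\|u\|^2+\|Dv\|^2\big)=\hat\tau_t\|x\|^2+\varepsilon\hat\tau_t\|P_{F_R}^\perp v\|^2.$$

The matrix inequality follows from $\operatorname{dist}(v,F_R)\le\operatorname{dist}(x,F)$.

Suppose that $v$ is orthogonal to $F_R$ and to the right singular vectors of $A_t$ with singular values above $\tau_t$. Then $\|\tilde Av\|^2\le h\|v\|^2$. So at most $k+\dim F$ eigenvalues of $\tilde A\tilde A^\top-hI$ lie outside $[-h,0]$, and Lemma 1 bounds the block size. □

**Lemma 3 (One window).** *Suppose Extract is applied to the sums over $J$, and $S_J\preceq aP_F^\perp$ for some $a\ge0$. Then its output satisfies $K\perp F$, $\dim K\le8k$, and*

$$S_J\preceq aP_K+\beta P_F^\perp.\tag{7}$$

*It uses blocks of $O(k+\dim F)$ vectors.*

*Proof.* Here $S=S_J$ in (4). For fixed $x$, the quadratic $c\mapsto(x+Uc)^\top S(x+Uc)$ is bounded above by $a\|P_F^\perp x\|^2$. It therefore attains its maximum, at $c=-(U^\top SU)^\dagger U^\top Sx$. Substitution gives

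$$x^\top Zx=\max_{y\in F}\,(x+y)^\top S(x+y).$$

Consequently $S\preceq Z\preceq aP_F^\perp$, and $Z$ vanishes on $F$. The maximizer is linear in $x$, so $Z=M^\top SM$ for some $M$. Hence $Z$ has no more positive eigenvalues than $S$.

Put $\Phi=(Z-\frac\beta3I)_+$. It vanishes on $F$, and $\|\Phi\|\le a$. Since $K_0\subseteq F\oplus K$, Lemma 1 gives

$$\|P_K^\perp\Phi\|=\|P^\perp_{F\oplus K}\Phi\|\le\beta/3.$$

So $\Phi-P_K\Phi P_K$ has norm at most $2\beta/3$ and vanishes on $F$. This proves (7), because

$$S\preceq Z\preceq\Phi+\tfrac\beta3P_F^\perp\preceq P_K\Phi P_K+\beta P_F^\perp\preceq aP_K+\beta P_F^\perp.$$

It remains to bound the dimension. Let $r$ be the number of singular values of $G$ above $\sigma$. Cauchy–Schwarz and Proposition 1 give

$$\|Gv\|^2\le\Big(\sum_{t\in J}\tau_t\Big)\sum_{t\in J}\|A_tv\|^2/\tau_t.$$

As $\sigma\ge\sum_{t\in J}\tau_t$, the quadratic form in Definition 2 is positive whenever $\|Gv\|>\sigma\|v\|$. Thus $r\le k$.

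The matrix $S$ has $r$ eigenvalues above $0$ and $r$ below $-2\sigma$. Since $Z\succeq S$, and $Z$ has at most $r$ positive eigenvalues, at most $2k$ eigenvalues of $Z$ lie outside $[-2\sigma,0]$. Lemma 1 gives $s\le8k$. The only other block product is $SU$. □

Extract does not use $a$. Thus (7) holds for every valid $a$ at once.

### 3.2 Error Bound for the Whole Run

The next lemma is the reason that errors do not accumulate.

**Lemma 4 (Merging).** *If $K\perp F$, $S_1\preceq aP_K+\beta P_F^\perp$ and $S_2\preceq aP^\perp_{F\oplus K}$, then $S_1+S_2\preceq(a+\beta)P_F^\perp$.*

*Proof.* Add the two inequalities and use $P_K+P^\perp_{F\oplus K}=P_F^\perp$. □

We can now state the main result.

**Theorem 1 (Total error of DRP).** *Let the inputs $A_t$ and thresholds $\tau_t\in(0,\tau]$ be arbitrary, possibly depending on earlier outputs. With probability at least $1-\delta$, for all $t\le T$ and all $W$,*

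$$\Big\|\sum_{s\le t}Y_s\Big\|\le\sum_{s\le t}\tau_s+B_t,\qquad\sum_{s\le t}e_s(W)\le B_t\|W\|_*.\tag{8}$$

*The bound $B_t$ and the total number of passes are as follows.*

*(a) In the accurate mode, $B_t=5\varepsilon\tau$, with $O(TL^2/\sqrt\varepsilon)$ passes.*

*(b) In the fixed-pass mode, $B_t=b\,(4\tau+\max_{s\le t}\|A_s\|)$, where $b=\lceil L^2\rceil$, with $O(T)$ passes.*

*On the same event, every pass uses $O(k\log T)$ vectors.*

*Proof.* Fix $t$. Let $a_0=\frac54\varepsilon\tau$ in case (a), and $a_0=b\max_{s\le t}\|A_s\|$ in case (b). Put $a_{j+1}=a_j+\beta_j$. The subspace $F$ is constant during a leaf. By Lemma 2, each complete or partial leaf up to time $t$ satisfies (5) with $a=a_0$.

We prove two statements by induction over the stack operations.

(i) In steps 2–4, the window being carried at level $j$ satisfies $S_J\preceq a_jP_F^\perp$, for the current $F$.

(ii) Each entry of level $j$ satisfies $S_J\preceq a_jP_K+\beta_jP_{F'}^\perp$, where $F'$ is the sum of the subspaces beneath it.

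Statement (i) holds at step 2. When step 3 pops an entry, $F$ changes from $F'\oplus K$ to $F'$. By (i), (ii) and Lemma 4, the merged window satisfies (i) at level $j+1$. At step 4, Lemma 3 turns (i) into (ii) for the new entry. Nothing beneath an entry changes while it is on the stack, so (ii) persists.

The calls $1,\dots,t$ consist of the stack windows and the current leaf. Start with that leaf and add the stack windows from top to bottom. Their levels strictly increase. When we reach level $j$, the calls already included therefore have a bound of the form (5) with constant at most $a_j$. Lemma 4 gives the constant $a_{j+1}$ for the enlarged interval. At the bottom the protected subspace is zero, so

$$S_{[1,t]}\preceq\Big(a_0+\sum_{j\ge0}\beta_j\Big)I\preceq\big(a_0+\tfrac72\varepsilon b\tau\big)I.$$

The largest eigenvalue of the left side is $\|\sum_sY_s\|-\sum_s\hat\tau_s$. Also $\sum_s(\hat\tau_s-\tau_s)\le\varepsilon\tau/4$. This proves the first inequality of (8) in both cases. By Proposition 1,

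$$\sum_{s\le t}e_s(W)\le\Big\langle\sum_{s\le t}Y_s,W\Big\rangle-\sum_{s\le t}\tau_s\|W\|_*\le B_t\|W\|_*.$$

We turn to the cost. An extraction at level $j$ has $2\sigma/(\beta_j/3)=O(2^{3j/2}/\varepsilon)$. By Lemma 1 it takes $O(2^{3j/4}L^2/\sqrt\varepsilon)$ passes. There are at most $T/(2^jb)$ such extractions, so together they take

$$O\Big(\frac{TL^2}{b\sqrt\varepsilon}\sum_{j\ge0}2^{-j/4}\Big)=O\Big(\frac{TL^2}{b\sqrt\varepsilon}\Big)$$

passes. Answering a call takes $O(L^2/\sqrt\varepsilon)$ passes in case (a), and two in case (b).

Finally, $\dim F\le8k(1+\log_2T)$ by Lemma 3. The block sizes follow from Lemmas 2 and 3. □

### 3.3 Bound Comparison with Independent Calls

Consider only the first call in the accurate mode. If $\|A_1\|\le\tau_1$, the inequality $\langle X_1,Y_1\rangle\ge\tau_1\|X_1\|_*$ forces $X_1=0$. If $\|A_1\|>\tau_1+5\varepsilon\tau$, then (8) forces $X_1\ne0$. So one call already tests the spectral norm to accuracy $O(\varepsilon\tau)$. Estimating an extreme eigenvalue to relative accuracy $\varepsilon$ is known to require order $\varepsilon^{-1/2}$ matrix–vector products in the worst case [17]. Theorem 1 pays this per-call price, up to logarithms and the block size, for a guarantee on the entire run.

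The block size is governed by the window rank, which has the following bounds.

**Proposition 2.** *Let all thresholds equal $\tau$, and let $J$ be an interval of calls.*

*(i) $k(J)\le\sum_{t\in J}\operatorname{rank}\mathbb S_\tau(A_t)$.*

*(ii) If a subspace $V$ satisfies $\|A_tP_V^\perp\|\le\tau$ for all $t\in J$, then $k(J)\le\dim V$.*

*(iii) If $\|A_t-A^*\|_F\le R$ for all $t\in J$, then for every $\theta\in(0,\tau)$,*

$$k(J)\le\#\{i:\sigma_i(A^*)>\tau-\theta\}+R^2/\theta^2.$$

*Proof.* The number of positive eigenvalues is subadditive, which gives (i). Under (ii), the form in Definition 2 is nonpositive on $V^\perp$.

For (iii), stack the matrices $A_t/\sqrt{|J|}$ vertically. The result has $k(J)$ singular values above $\tau$. It is the sum of a matrix with the nonzero singular values of $A^*$ and a matrix of Frobenius norm at most $R$. The latter has at most $R^2/\theta^2$ singular values above $\theta$. Weyl's inequality completes the proof. □

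## 4 APPLICATIONS

A host may contain $c$ nuclear norms. We give each its own copy of DRP, write $e_{i,t}$ for the error of copy $i$, and let $\tau$ bound all thresholds. We take $N$ to be the largest value of $m+n$ among the copies.

**Theorem 2 (Transfer to hosts).** *Suppose that a host has states $z_t$ in a Euclidean space. Suppose there are fixed $z^*$ and $X_i^*$ such that, whatever the SVT routines return,*

$$\tfrac12\|z_{t+1}-z^*\|^2+\gamma_t\le\tfrac12\|z_t-z^*\|^2+\sum_{i=1}^ce_{i,t}(X_i^*),\qquad\gamma_t\ge0.\tag{9}$$

*Put $R_0=\|z_1-z^*\|$ and $\rho=\sum_i\|X_i^*\|_*$. With probability at least $1-c\delta$,*

$$\|z_{t+1}-z^*\|^2+2\sum_{s\le t}\gamma_s\le R^2\qquad(t\le T),$$

*where $R$ is as follows.*

*(a) In the accurate mode, $R^2=R_0^2+10\varepsilon\tau\rho$.*

*(b) In the fixed-pass mode, assume also that $\|A_{i,t}\|\le\Lambda+\|z_t-z^*\|$ for a constant $\Lambda\ge0$. Then $R=R_0+3b\rho+\Lambda+4\tau$.*

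*Proof.* Sum (9) and apply (8). This gives (a).

For (b), assume inductively that $\|z_s-z^*\|\le R$ for $s\le t$. The summed inequality bounds the left side by $R_0^2+2b\rho(\Lambda+4\tau+R)$. This is at most $R^2$, because

$$R(R-2b\rho)\ge R_0^2+3b\rho(\Lambda+4\tau).\qquad\square$$

Exact SVT gives the same statement with $R=R_0$.

### 4.1 ADMM with Nonsmooth Losses

Consider

$$\min_{w,x}\ f(w)+g(x)\quad\text{s.t.}\quad\mathcal Mw=x,\qquad g(x)=g_0(x_0)+\sum_{i=1}^c\alpha_i\|x_i\|_*.\tag{10}$$

Here $f$ and $g_0$ are closed, proper and convex, $\alpha_i>0$, and $\mathcal M$ is linear. With observed data $O$, this covers three problems considered in [1].

• **RPCA.** Take $\mathcal M=I$ and $f(w)=\lambda\|O-w\|_1$.

• **Low-rank representation with dictionary $Z$.** Take $f=0$, $\mathcal Mw=(Zw,w)$ and $g_0=\lambda\|O-\cdot\|_{2,1}$.

• **Tensor decomposition at a fixed alignment.** Let $\mathcal Mw$ list the unfoldings of $w$, and take $f(w)=\lambda\|O-w\|_1$.

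ADMM with penalty $\mu>0$ iterates

$$
\begin{aligned}
x_t&\approx\operatorname{prox}_{g/\mu}(z_t),\qquad y_t=z_t-x_t,\\
w_{t+1}&\in\arg\min_w\ f(w)+\tfrac\mu2\|\mathcal Mw-x_t+y_t\|^2,\\
z_{t+1}&=\mathcal Mw_{t+1}+y_t.
\end{aligned}
$$

The nuclear norm blocks use DRP with thresholds $\alpha_i/\mu$. All other steps are exact, and we assume that the minimum is attained. We also assume that there is a KKT point:

$$\mathcal Mw^*=x^*,\qquad\mu y^*\in\partial g(x^*),\qquad-\mu\mathcal M^\top y^*\in\partial f(w^*).$$

Let $p^*$ be the optimal value, $z^*=x^*+y^*$, and $\Lambda=\max_{i\ge1}\|z_i^*\|$ in the spectral norm.

**Corollary 1 (Global rate).** *Let $\bar w=\frac1T\sum_{t\le T}w_{t+1}$ and $\bar x=\frac1T\sum_{t\le T}x_t$. In either mode, from any $z_1$, with probability at least $1-c\delta$,*

$$\|\mathcal M\bar w-\bar x\|\le\frac{2R}T,\qquad|f(\bar w)+g(\bar x)-p^*|\le\frac{\mu\,(R^2+4R\|y^*\|)}{2T},$$

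*with $R$ as in Theorem 2.*

*Proof.* Put $d_t=z_{t+1}-z_t=\mathcal Mw_{t+1}-x_t$. The $w$-step gives $-\mu\mathcal M^\top(d_t+y_t)\in\partial f(w_{t+1})$. Together with (2), this yields

$$
\begin{aligned}
f(w_{t+1})-f(w^*)&\le-\mu\langle d_t+y_t,\ d_t+x_t-x^*\rangle,\\
g(x_t)-g(x^*)&\le\mu\langle y_t,x_t-x^*\rangle+\mu\sum_ie_{i,t}(x_i^*).
\end{aligned}
$$

Let $\ell_t=(f(w_{t+1})+g(x_t)-p^*)/\mu+\langle y^*,d_t\rangle$. The KKT conditions give $\ell_t\ge0$. Adding the two inequalities gives

$$\ell_t\le-\langle d_t,z_{t+1}-z^*\rangle+\sum_ie_{i,t}(x_i^*).$$

This is (9) with $\gamma_t=\ell_t+\frac12\|d_t\|^2$. The SVT inputs are blocks of $z_t$, so the hypothesis of Theorem 2(b) also holds.

Now $\mathcal M\bar w-\bar x=(z_{T+1}-z_1)/T$, which gives the first bound. The KKT conditions, convexity and Theorem 2 give

$$0\le f(\bar w)+g(\bar x)-p^*+\mu\langle y^*,\mathcal M\bar w-\bar x\rangle\le\frac{\mu R^2}{2T}.$$

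The second bound follows. □

No spectral gap enters this rate. Since $\|z_t-z^*\|\le R$, Proposition 2(iii) also bounds the window ranks in terms of the solution.

The horizon need not be known in advance.

**Corollary 2 (Convergence of the iterates).** *Suppose also that $\mathcal M$ is injective, as in the three examples. Run ADMM indefinitely. In phase $j=1,2,\dots$, use fresh copies of accurate-mode DRP with horizon $2^j$, accuracy $j^{-2}$ and failure probability $\delta/(2cj^2)$. With probability at least $1-\delta$, the sequence $(w_t,x_t,y_t)$ converges to a KKT point. The first $t$ iterations use $O(t\log^3(2cNt/\delta))$ passes per nuclear norm.*

*Proof.* The cost follows from Theorem 1, and all phases succeed with probability at least $1-\delta$. Let phase $j$ begin at time $t_j$. Because (8) holds for all $W$, every KKT point satisfies

$$\|z_{t+1}-z^*\|^2+\sum_{s=t_j}^t\|d_s\|^2\le\|z_{t_j}-z^*\|^2+10\tau\rho\sum_{i\ge j}i^{-2}\qquad(t\ge t_j).\tag{11}$$

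Hence $z_t$ is bounded and $d_t\to0$. By Proposition 1 and continuity of $\operatorname{prox}_{g_0/\mu}$, the sequences $x_t$ and $y_t$ are bounded. So is $w_t$, since $\mathcal M$ is injective.

Let $(w,x,y)$ be a cluster point of $(w_{t+1},x_t,y_t)$. For each $i\ge1$, Lemma 2 and Proposition 1 give $\|y_i\|\le\alpha_i/\mu$ and $\langle x_i,y_i\rangle\ge(\alpha_i/\mu)\|x_i\|_*$. These two conditions say that $\mu y_i\in\alpha_i\partial\|x_i\|_*$. The other KKT conditions follow from $d_t\to0$ and the closedness of subdifferentials.

Choose such a cluster point along the times $t_j$, and use it in (11). This shows that $z_t$ converges to its $z^*$. Every cluster point of $x_t$ then equals $\operatorname{prox}_{g/\mu}(z^*)$. So $x_t$, $y_t$ and $w_t$ all converge. □

### 4.2 Accelerated Proximal Gradient

Let $f$ in (1) be convex with an $\omega$-Lipschitz gradient. Write $\Psi$ for the objective, and let $X^*$ be a minimizer. Put $\eta_t=t/(2\omega)$ and $\theta_t=2/(t+1)$. Starting from $\bar X_0=X_0$, the accelerated method [18] iterates

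$$
\begin{aligned}
V_t&=(1-\theta_t)\bar X_{t-1}+\theta_tX_{t-1},\\
X_t&\approx\mathbb S_{\lambda\eta_t}\big(X_{t-1}-\eta_t\nabla f(V_t)\big),\\
\bar X_t&=(1-\theta_t)\bar X_{t-1}+\theta_tX_t.
\end{aligned}
$$

**Corollary 3.** *Use the accurate mode with $\tau=\lambda\eta_T$ and $\varepsilon=1/T$. The run takes $\tilde O(T^{3/2})$ passes, and with probability at least $1-\delta$,*

$$\Psi(\bar X_T)-\Psi(X^*)\le\frac{2\omega\|X_0-X^*\|_F^2+10\lambda\|X^*\|_*}{T(T+1)}.$$

*Proof.* Let $H_t=t(t+1)/(4\omega)$ and $\Delta_t=\Psi(\bar X_t)-\Psi(X^*)$. Then $H_t\theta_t=\eta_t=H_t-H_{t-1}$ and $\omega H_t\theta_t^2\le1$. Smoothness at $V_t$ and convexity give

$$
\begin{aligned}
H_t\Delta_t-H_{t-1}\Delta_{t-1}\le{}&\eta_t\langle\nabla f(V_t),X_t-X^*\rangle+\tfrac12\|X_t-X_{t-1}\|_F^2\\
&+\lambda\eta_t\big(\|X_t\|_*-\|X^*\|_*\big).
\end{aligned}
$$

Since $\eta_t\nabla f(V_t)=X_{t-1}-X_t-Y_t$, the right side equals

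$$\tfrac12\|X_{t-1}-X^*\|_F^2-\tfrac12\|X_t-X^*\|_F^2+e_t(X^*).$$

Sum over $t$ and use $B_T=5\lambda/(2\omega)$. □

Bounding the errors one at a time in this proof would require relative accuracy $T^{-2}$ per call. That corresponds to $\tilde O(T^2)$ passes.

## 5 DISCUSSIONS

Range propagation was introduced in [1] because consecutive inputs tend to have similar ranges. Theorem 1 shows that a propagated subspace helps even when they do not. If it records where past residuals were too large, it keeps the error of a whole run at the level of one call. For the convex hosts above, this gives both a global convergence analysis and a constant average number of passes per iteration.

The result has limits. Pass counts are averages, and the extractions at the ends of long windows are slower than other calls. The stored sums cost $O(mn\log T)$ memory, which suits dense problems better than very sparse ones. The window rank can exceed the rank of every individual SVT, in which case fewer passes need not mean less arithmetic. We have not analyzed rounding errors or run experiments. Nonconvex weighted NNM, and the geometrically increasing penalties often used for RPCA, are not covered.

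The main remaining question is whether the window rank can be replaced by $\max_t\operatorname{rank}\mathbb S_{\tau_t}(A_t)$.
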